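# Backward Refitting: Q-Guided Diffusion Alignment without Coverage, for Concave Rewards and Nearly Affine Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen diffusion sampler can be steered by drawing $N$ candidates at each of $H$ steps and keeping the one with the highest learned value. The existing guarantee for learning these values from terminal rewards assumes that they are accurate at every state. Standard arguments that use only average accuracy pay a coverage coefficient, which can be exponential in $H$. We remove both requirements when the transitions are Gaussian, the reward is bounded and concave on the reachable outputs, and the transition means are affine or nearly so. The reason is a displacement convexity property of best-of-$N$ selection.

For affine means, repeated least-squares regression converges linearly to the optimal $N$-candidate sampler, for every $N\ge2$. The error floor is the root-mean-square error on the training distribution times a dimension-free factor, which is polynomial in $N$ and $H$ for nonexpansive steps with equal noise. For smooth drifts with few steps, and for clipped Lipschitz drifts with many steps, the same procedure competes with samplers that skip a small fraction of their selections. In the second case these samplers must also stay within the clipping radius.

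Two lower bounds complete the picture. Regressing only on selected candidates can fail even with error exponentially small in $N$. In dimension $d$, any method that collects labels in $r<d^{1/4}$ batches can need $\exp(\Omega(d/r^3))$ labels on problems that our procedure solves with polynomially many.

## 1 Introduction

A simulator can often score a finished prediction without saying how to improve it. IQ-Diff (Anonymous, 2027) turns such scores into guidance for a frozen diffusion model. It alternates between generating trajectories, regressing their rewards on the visited states, and using the fitted values to choose among candidate denoising steps.

Its analysis shows convergence to the best sampler with the same number of candidates, provided that the fitted values are uniformly accurate. Regression does not provide uniform accuracy. It controls an average error on the data it was given, and a well-aligned sampler may live where the base model has exponentially little mass. The IQ-Diff paper leaves two questions open. Can a guarantee be derived from the regression loss? And does iteration help when the total number of labels is held fixed?

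### 1.1 Background and Contributions

The usual route from average error to optimality assumes that the training distribution covers the optimal policy (Kakade & Langford, 2002; Bagnell et al., 2003; Agarwal et al., 2021). For general rewards, some such assumption is necessary (Foster et al., 2025; Mousavi-Hosseini & Erdogdu, 2026). Simulator rewards, however, are often concave in the output. The negative squared error used in the fluid experiments of IQ-Diff is one example.

We show how concavity can replace coverage. Take a trajectory of the current sampler and move it a short way toward a trajectory of the optimal one. The result is close enough to the training data for the regression to be reliable there, and concavity improves its reward. The main difficulty is to show that selection among $N$ independent candidates can do as well as this intermediate process.

Our contributions are:

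- **Displacement convexity of selection.** Any two best-of-$N$ Gaussian selections can be coupled so that best-of-$N$ selection dominates each of their convex combinations. Their distance under this coupling does not grow with the dimension (Lemma B.1).
- **Global convergence from average error.** For bounded concave rewards and affine means, each round of regression closes a fixed fraction of the gap to the optimal $N$-candidate sampler. For nearly affine means, the benchmark skips a small fraction of its selections (Theorem 1). No regularization, annealing or coverage assumption is used.
- **What the guarantee needs.** Labeling only selected candidates can fail, and our number of rounds is tight for our algorithm up to logarithms (Proposition 2). Additional labels cannot replace iteration (Proposition 3).

Appendix A discusses earlier work in more detail.

## 2 Preliminaries

### 2.1 Diffusion Models

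Given a context $c$ and an initial state $x_H\in\mathbb R^d$, both possibly random, the frozen sampler takes the steps
$$x_{h-1}=f_h(x_h)+\sigma_hZ,\qquad Z\sim\gamma:=\mathcal N(0,I_d),\qquad h=H,\dots,1,$$
with $\sigma_h>0$. DDPM (Ho et al., 2020) and stochastic DDIM steps have this form. All functions and sets below are Borel and may depend on $c$, which we omit. Numerical constants in the assumptions do not depend on $c$.

### 2.2 Denoising as a Terminal-Reward Decision Process

Fix $N\ge2$. A *selector* draws $N$ independent candidates from the base transition at each step and keeps one. Its value is $J(\pi)=\mathbb E_\pi R(x_0)$, and $J_N^\star$ is the largest such value. A selector's trajectory law is at most $N^H$ times the base law.

A selector is *greedy* if at step $h$ it keeps the candidate $y$ that maximizes a score $Q_h(y)$, with ties broken uniformly. Constant scores give the base sampler $\pi_0$. A selector is *$\eta$-lazy* if at each step an independent coin forces it, with probability $\eta$, to keep the first candidate.

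For independent $Z_1,\dots,Z_N\sim\gamma$, write $\mathsf M(g)=\mathbb E\max_jg(Z_j)$ and
$$P_hu(x)=\mathbb E\,u(f_h(x)+\sigma_hZ),\qquad T_hu(x)=\mathsf M\big(u(f_h(x)+\sigma_h\,\cdot\,)\big).$$
The optimal values satisfy $V_0^\star=R$ and $V_h^\star=T_hV_{h-1}^\star$.

## 3 Methodology

### 3.1 Backward Refitting

Each round rebuilds the selector from the last denoising step to the first. The previous selector is used only to reach the training states. This is policy search by dynamic programming (Bagnell et al., 2003), repeated with its own output as the next roll-in policy.

**Algorithm 1** Backward refitting

1. **for** $k=1,\dots,K$ **do**
2. &emsp;**for** $h=1,\dots,H$ **do**
3. &emsp;&emsp;In each of $M$ independent rollouts, follow $\pi_{k-1}$ to $x_h$ and draw one unguided candidate $y$.
4. &emsp;&emsp;From $y$, continue greedily with $Q_{k,h-1},\dots,Q_{k,1}$, and query the terminal reward.
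5. &emsp;&emsp;Regress the reward on $(c,y)$ to obtain $Q_{k,h}$, with values in $[0,1]$.
6. &emsp;Let $\pi_k$ be greedy for $Q_{k,1},\dots,Q_{k,H}$.
7. **return** $\pi_K$.

### 3.2 Relation to IQ-Diff

As in IQ-Diff, the backbone is frozen, labels are terminal rewards, and deployment makes no simulator calls. There are three differences. The labeled candidate is unguided, so the regression sees candidates that the selector would reject. Scores depend on the candidate but not on its parent, as the exact values do. Finally, the scores are refitted one step at a time and replace the old ones.

## 4 Theoretical Results

Fix $\zeta\in(0,1/e]$ and put $s=\sqrt{8\log(1/\zeta)}$. Proofs are in Appendix B.

**Assumption 1** (Bounded concave reward). *The reward takes values in $[0,1]$ and is concave on a convex set $\mathcal X$. Every selector has $x_0\in\mathcal X$ with probability at least $1-\zeta$.*

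It suffices that the base sampler miss $\mathcal X$ with probability at most $\zeta N^{-H}$.

**Assumption 2** (Reach). *There are numbers $r_H=0,r_{H-1},\dots,r_0$ and $D$ such that, for $h=1,\dots,H$, we have $r_{h-1}\le D\sigma_h$ and*
$$|x-y|\le r_h\quad\Longrightarrow\quad|f_h(x)-f_h(y)|+(s+1)\sigma_h\le r_{h-1}.$$

Thus $D$ measures, in units of one step's noise, how far selection can pull two runs apart. Note that $D\ge2$. Put $\lambda=1/D$.

**Assumption 3** (Nearly affine means). *There are sets $\mathcal Y_h$, with $\mathcal Y_0\subseteq\mathcal X$, and a number $\kappa\ge0$ with $\eta:=6\kappa\sqrt{\log(1/\zeta)}\le1/2$, such that whenever $h\ge1$, $y\in\mathcal Y_h$ and $|x-y|\le r_h$,*
$$\big|f_h((1-\lambda)x+\lambda y)-(1-\lambda)f_h(x)-\lambda f_h(y)\big|\le\lambda\kappa\sigma_h .$$

A *benchmark* is an $\eta$-lazy selector whose states lie in $\mathcal Y_H,\dots,\mathcal Y_0$ with probability at least $1-\zeta$. For affine means we can take $\kappa=\eta=0$, $\mathcal Y_0=\mathcal X$ and all other $\mathcal Y_h=\mathbb R^d$. Every selector is then a benchmark.

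**Assumption 4** (Average regression accuracy). *Let $V_h^\pi(y)$ be the expected reward of $\pi$ from $y$ with $h$ steps left. For all $k$ and $h$,*
$$\mathbb E\big(Q_{k,h}(y)-V_{h-1}^{\pi_k}(y)\big)^2\le\varepsilon,$$
*where the expectation is over training and over a fresh $y$ drawn as in line 3.*

The label in line 4 has conditional mean $V_{h-1}^{\pi_k}(y)$. So $\varepsilon$ is the ordinary excess risk of the regression on its own training distribution.

**Theorem 1** (Global convergence from average error). *Under Assumptions 1–4, let $\pi^\circ$ be any benchmark and put $\Delta=NH(2\sqrt\varepsilon+5\zeta)$. Every round satisfies*
$$\mathbb EJ(\pi_k)\ge\Big(1-\frac1D\Big)\mathbb EJ(\pi_{k-1})+\frac1DJ(\pi^\circ)-\Delta. \tag{1}$$
*Consequently,*
$$J(\pi^\circ)-\mathbb EJ(\pi_K)\le\mathcal E_K:=e^{-K/D}+D\Delta. \tag{2}$$

The bound involves no density ratio, and it requires no regularity of the fitted scores. The proof also gives a guarantee that does not depend on how a selector was trained.

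**Corollary 1** (No spurious fixed points). *Under Assumptions 1–3, let $\pi$ be greedy for scores with values in $[0,1]$. Suppose that at each step these scores have mean squared error at most $\varepsilon$ for $V^\pi_{h-1}$, on the candidates proposed along $\pi$'s own trajectories. Then $J(\pi^\circ)-J(\pi)\le D\Delta$ for every benchmark $\pi^\circ$.*

**Simulator calls.** Suppose that each regression is least squares over a finite class of $[0,1]$-valued functions that contains its target and has log-cardinality at most $\mathfrak c$, where $\mathfrak c\ge1$. The rollouts are independent, so the standard Bernstein argument gives $\varepsilon=O(\mathfrak c/M)$. If $20NHD\zeta\le\delta\le1/2$, we obtain $\mathcal E_K\le\delta$ with $K=\lceil D\log(4/\delta)\rceil$ rounds and
$$KHM=O\big(\mathfrak c\,N^2H^3D^3\,\delta^{-2}\log(1/\delta)\big) \tag{3}$$
simulator calls in total, over all contexts.

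If $R$ belongs to a known finite family $\mathcal R$, such classes exist with $\mathfrak c=\log(2|\mathcal R|)$. Indeed, the continuation rules are fixed before each regression, so each member of $\mathcal R$ determines one possible target.

## 5 Examples and Lower Bounds

### 5.1 Three Families of Backbones

An *Euler sampler* has $\sigma_h=H^{-1/2}$ and $f_h(x)=x+b_h(x)/H$. Let $\Pi$ be the projection onto the centered ball of radius $\varrho$.

**Corollary 2.** *Suppose that Assumptions 1 and 4 hold.*

*(i) **Affine means.** Let $f_h(x)=A_hx+a_h$, $r_{h-1}=\|A_h\|r_h+(s+1)\sigma_h$ and $D=\max_hr_{h-1}/\sigma_h$. Then*
$$J_N^\star-\mathbb EJ(\pi_K)\le\mathcal E_K .$$
*If $\|A_h\|\le1$ and the $\sigma_h$ are equal, one can take $D=(s+1)H$.*

*(ii) **Smooth drifts.** Take an Euler sampler whose drifts are $\Lambda$-Lipschitz with $\Lambda_2$-Lipschitz Jacobians. Let $R$ be $G$-Lipschitz on $\mathbb R^d$. If $\eta=3\Lambda_2e^{2\Lambda}(s+1)^2\sqrt{H\log(1/\zeta)}\le1/2$, then with $D=e^\Lambda(s+1)H$,*
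$$J_N^\star-\mathbb EJ(\pi_K)\le\mathcal E_K+\eta\,Ge^\Lambda\sqrt{2H\log N}.$$

*(iii) **Clipped Lipschitz drifts.** Take an Euler sampler with $b_h=\tilde b_h\circ\Pi$, where $\tilde b_h$ is $\Lambda$-Lipschitz and $\mathcal X$ contains the clipping ball. If $\eta=24\Lambda\varrho\sqrt{\log(1/\zeta)/H}\le1/2$, then (2) holds with $D=(s+2)H$. It holds for every $\eta$-lazy selector that stays in the ball with probability at least $1-\zeta$.*

Part (i) includes samplers built from the exact denoiser of Gaussian data.

In part (ii), $Ge^\Lambda\sqrt{2H\log N}$ bounds the total gain available from selection, and we lose an $\eta$ fraction of that bound. For $b_h(x)=\sqrt d\,g_h(x/\sqrt d)$, where $g_h$ has bounded first and second derivatives, $\eta=\tilde O(\sqrt{H/d})$.

Part (iii) needs no second derivatives. It gives $\eta=\tilde O(\sqrt{d/H})$ when $\Lambda=O(1)$ and $\varrho=O(\sqrt d)$. The next statement applies it to a squared-error reward. Below, $C$ and $c_0$ denote positive absolute constants.

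**Proposition 1** (Squared-error reward). *In case (iii), let $x_H=0$, $\Lambda\ge1$, $\varrho\ge\sqrt d$, $|\tilde b_h(0)|\le\Lambda\varrho$ and $H\ge C\Lambda^2\varrho^2\log^2(H/\zeta)$. Let the unknown simulator reference satisfy $|x^\star(c)|\le\varrho/4$. Put*
$$L=2\Lambda\varrho+\sqrt d+\sqrt{2H\log N+2\log(1/\zeta)},\qquad R(x)=1-\min\Big\{\frac{|x-x^\star|^2}{4L^2},1\Big\}.$$
*Under Assumption 4, the returned sampler satisfies*
$$\mathbb E\min\{|x_0-x^\star|^2,4L^2\}\le Cd^2/H+4L^2\mathcal E_K .$$

For comparison, take zero drift. An unguided sample then has squared error $O(d^2/H)$ with probability at most $(O(d/H))^{d/2}$, so the coverage coefficient is exponential in $d$.

### 5.2 Lower Bounds

Take $d=1$, $f_h(x)=x$, $\sigma_h=1$ and $x_H=0$. Let $R(x)=\frac12+\frac14\operatorname{clip}(x/L,-1,1)$ with $L=2H\sqrt N$. Assumptions 1–3 hold with $\zeta=2^{-N}$, $\kappa=0$ and $D=O(H\sqrt N)$. Always keeping the largest candidate gives $\mathbb Ex_0\ge H/\sqrt\pi$.

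**Proposition 2** (Unseen errors). *On this instance:*

*(a) For IQ-Diff with any constant step size $\rho>0$, there are value estimates with mean squared error at most $3H(1+N/\rho)^22^{-N}$ on every round's own rollouts, such that after any number of rounds, $x_0\le\sqrt{2NH}$ with probability at least $1-3H2^{-N}$.*

*(b) For Algorithm 1, there are estimates satisfying Assumption 4 with $\varepsilon=2H2^{-N}$ such that, under $\pi_K$, $x_0\le\sqrt{2NH}+K\sqrt{2N}$ with probability at least $1-H2^{-N}$.*

Take $N=\lceil\log^2H\rceil$ and $\rho$ at least inverse polynomial in $H$. The errors in both parts are then superpolynomially small. Part (a) shows that the uniform assumption of IQ-Diff cannot simply be replaced by its training loss. Part (b) shows that Algorithm 1 can need $\tilde\Omega(D)$ rounds.

**Proposition 3** (Labels cannot replace iteration). *Let $H=d$ be large, $N=2$, $f_h(x)=x$, $\sigma_h=d^{-1/2}$ and $x_H=0$. For $1\le r<d^{1/4}$, there is a family of at most $2^{(r+1)d}$ rewards satisfying Assumption 1 with $\zeta=e^{-d}$ and having the following property.*

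*Any algorithm that makes at most $\exp(c_0d/r^3)$ reward queries, at arbitrary points and in $r$ batches, has $J_N^\star-\mathbb EJ\ge c_0/\sqrt r$ on some member.*

By (3), Algorithm 1 attains half of this gap on every member with $\mathrm{poly}(d)$ queries. The single-Q baseline of IQ-Diff uses one batch. At a matched label budget, iteration can therefore be exponentially better.

## 6 Conclusion

For bounded concave rewards and affine Gaussian steps, ordinary regression accuracy is enough to learn the optimal finite-candidate sampler, even where the base model has exponentially little mass. The proof moves each trajectory a short way toward an optimal one and shows that selection can keep up. The argument tolerates limited nonlinearity. Strongly nonlinear backbones with $H$ comparable to or smaller than $d$ remain open.

## Appendix Overview

Appendix A places the results among earlier work. Appendix B proves them and records their scope.

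## A Extended Related Work

**Learned guidance.** Value-based candidate selection for diffusion appears in soft value-based decoding (Li et al., 2025). Theorem 1 of Anonymous (2027) covers arbitrary bounded rewards and backbones, under uniform value error. We restrict the reward and the backbone, and need only average error.

Oertell et al. (2025) also train on states reached by the guided sampler. Their guarantee concerns a KL-regularized target and assumes that errors in the exponentiated value control errors in its logarithmic gradient. Iterative value-guided tilting (arXiv:2612.17203) bounds its error by approximation errors accumulated along an annealing path.

**Coverage and structure.** The guarantees of Kakade & Langford (2002), Bagnell et al. (2003) and Agarwal et al. (2021) depend on the mismatch between the optimal and training distributions. Global results for structured control problems also use sufficiently exploratory initial distributions (Fazel et al., 2018; Bhandari & Russo, 2024). Nishikawa & Suzuki (2026) separate on-policy from fixed-distribution sampling for hierarchical reasoning rewards, by a different mechanism.

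**Sources of the argument.** Comparing controlled processes through convex combinations of their paths is classical in stochastic control (Yong & Zhou, 1999). There the control is an additive term in a convex set, whereas here it is a choice among random candidates.

Lemma B.1 bridges the two settings. It combines McCann's (1997) displacement interpolation with the representation of an expected maximum as a mixture of tail averages, a special case of Kusuoka's (2001) representation. The hard rewards in Proposition 3 are Nemirovski's (1994), and Proposition 1 uses a drift argument in the style of Hajek (1982).

## B Proofs and Theoretical Details

### B.1 Displacement Convexity of Selection

We use the following facts from McCann (1997). Let $\mu_0,\mu_1$ have Lebesgue densities $q_0,q_1$ and finite second moments. They have a unique optimal coupling $(Z,Z')$ for the quadratic cost. For $t\in(0,1)$, the interpolant $Z_t=(1-t)Z+tZ'$ has a density $q_t$, and almost surely
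$$q_t(Z_t)\le q_0(Z)^{1-t}q_1(Z')^t .$$
This inequality is the Monge–Ampère equation combined with log-concavity of the determinant. The coupling depends measurably on $(\mu_0,\mu_1)$ (Villani, 2009, Corollary 5.22).

Now let $\varphi_t$ be the density of $Z_t$ with respect to $\gamma$. Since $|Z_t|^2=(1-t)|Z|^2+t|Z'|^2-t(1-t)|Z-Z'|^2$, we get
$$\varphi_t(Z_t)\le\varphi_0(Z)^{1-t}\varphi_1(Z')^t\,e^{-t(1-t)|Z-Z'|^2/2}. \tag{4}$$

For a score $g$, let $Z^g$ be the best of $Z_1,\dots,Z_N$ according to $g$, with uniform tie-breaking.

**Lemma B.1** (Coupling two selections). *For any scores $g,g'$, there is a coupling $(Z,Z')$ of $Z^g$ and $Z^{g'}$ such that, for all $t\in(0,1)$ and all bounded $u$,*
$$\mathbb E\,u((1-t)Z+tZ')\le\mathsf M(u),\qquad\mathbb E\,e^{|Z-Z'|^2/8}\le N .$$
*The coupling is measurable in any parameter on which the scores depend measurably.*

*Proof.* Give candidate $j$ the rank
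$$W_j=\gamma(g>g(Z_j))+\xi_j\,\gamma(g=g(Z_j)),$$
where the $\xi_j$ are independent and uniform on $(0,1)$. The ranks are independent and uniform, and $Z^g$ is the candidate of smallest rank.

Let $p$ be the second smallest rank. Its density is $N(N-1)p(1-p)^{N-2}$, which does not depend on $g$, and $\mathbb E[1/p]=N$. Given $p$, the selected candidate has law
$$\gamma_p^g=\operatorname{Law}(Z_1\mid W_1<p),$$
whose density with respect to $\gamma$ is at most $1/p$.

Among all probability measures with density at most $1/p$, the measure $\gamma_p^u$ maximizes the integral of $u$, because it fills the upper level sets of $u$ first. Moreover, $\mathsf M(u)=\mathbb E\int u\,d\gamma_p^u$.

Draw a single $p$, and then draw $(Z,Z')$ from the optimal coupling of $\gamma_p^g$ and $\gamma_p^{g'}$. Conditionally on $p$, inequality (4) gives $\varphi_t\le1/p$. Hence $\mathbb E[u(Z_t)\mid p]\le\int u\,d\gamma_p^u$, and averaging over $p$ proves the first claim.

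At $t=1/2$, inequality (4) gives
$$\mathbb E\big[e^{|Z-Z'|^2/8}\mid p\big]\le\frac1p\,\mathbb E\Big[\frac1{\varphi_{1/2}(Z_{1/2})}\,\Big|\,p\Big]\le\frac1p .$$
Averaging over $p$ proves the second claim. Each step of the construction is measurable. $\square$

### B.2 Two Elementary Estimates

**Lemma B.2** (A shift costs a fraction of the selections). *Let $|w|\le\kappa$ and $\eta=6\kappa\sqrt{\log(1/\zeta)}\le1/2$. For bounded $b$,*
$$\mathsf M(b(\cdot+w))\ge(1-\eta)\mathsf M(b)+\eta\,\mathbb Eb(Z)-N\zeta\,(\sup b-\inf b).$$

*Proof.* By integrating over level sets, it suffices to treat $b=\mathbf 1_S$. Put $p=\gamma(S)$, $p'=\mathbb P(Z+w\in S)$, $q=1-p$, $q'=1-p'$ and $g(p)=1-(1-p)^N$. We must show that
$$g(p)-g(p')\le\eta(g(p)-p)+N\zeta .$$

Let $a=\eta/3\le1/6$. Since $\kappa\le1/12$, we have $a\ge\kappa\sqrt{2\log(1/\zeta)}+\kappa^2/2$. The Gaussian tail bound for the log-likelihood ratio, applied in both directions, gives
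$$p'\ge e^{-a}p-\zeta,\qquad q'\le e^aq+\zeta .$$

Suppose that $p\le1/2$. The function $g$ is increasing, concave and $N$-Lipschitz, with $g(0)=0$. So $g(p)-g(p')\le ag(p)+N\zeta$. Also $g(p)\ge3p/2$, which gives $ag(p)\le\eta(g(p)-p)$.

Suppose instead that $q\le1/2$. Then $e^aq\le0.6$ and $e^a-1\le1.1a$, so
$$g(p)-g(p')=q'^N-q^N\le1.1N(0.6)^{N-1}aq+N\zeta\le\tfrac32aq+N\zeta .$$
Since $g(p)-p=q-q^N\ge q/2$, the claim follows. $\square$

**Lemma B.3** (Errors at nearby states). *Let $\pi^+$ be greedy for bounded scores $Q_h$, and write $U_h=V_h^{\pi^+}$ and $e_h=Q_h-U_{h-1}$. If $|f_h(\bar x)-f_h(x)|\le\sigma_h$, then*
$$T_hU_{h-1}(\bar x)\le U_h(\bar x)+2N\sqrt{P_he_h^2(x)} .$$

*Proof.* On any tuple of candidates $Y_1,\dots,Y_N$, maximizing $Q_h$ instead of $U_{h-1}$ loses at most $\sum_j|e_h(Y_j)|$. Thus
$$T_hU_{h-1}(\bar x)-U_h(\bar x)\le NP_h|e_h|(\bar x).$$
The likelihood ratio of the transition from $\bar x$ to the transition from $x$ has second moment $\exp(|f_h(\bar x)-f_h(x)|^2/\sigma_h^2)\le e$. Cauchy–Schwarz finishes the proof. $\square$

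### B.3 Proof of Theorem 1 and Corollary 1

Let $\pi$ and $\pi^+$ be any greedy selectors, where $\pi^+$ has bounded scores. Use the notation of Lemma B.3 and put $\varepsilon_h=\mathbb E_\pi P_he_h^2(x_h)$. We prove that
$$J(\pi^+)\ge(1-\lambda)J(\pi)+\lambda J(\pi^\circ)-2N\sum_{h=1}^H\sqrt{\varepsilon_h}-5NH\zeta. \tag{5}$$

**Step 1: a value function for the benchmark.** Set $B_h=-D$ outside $\mathcal Y_h$. On $\mathcal Y_h$, set
$$B_0=R,\qquad B_h=(1-\eta)T_hB_{h-1}+\eta P_hB_{h-1}.$$
Then $-D\le B_h\le1$. By backward induction, $B_h$ bounds the value of every $\eta$-lazy selector in the problem that stops with payoff $-D$ on leaving the sets $\mathcal Y_h$. Therefore
$$\mathbb EB_H(x_H)\ge J(\pi^\circ)-(D+1)\zeta. \tag{6}$$

**Step 2: three coupled trajectories.** Start from $y_H=x_H$, and always put $\bar x_h=(1-\lambda)x_h+\lambda y_h$. Call step $h\ge1$ *good* if $y_h\in\mathcal Y_h$ and $|x_h-y_h|\le r_h$. At a good step, define
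$$w=\frac{f_h(\bar x_h)-(1-\lambda)f_h(x_h)-\lambda f_h(y_h)}{\lambda\sigma_h},\qquad b(z)=B_{h-1}(f_h(y_h)+\sigma_hz).$$
Assumption 3 gives $|w|\le\kappa\le1$.

Draw $(Z,Z')$ from Lemma B.1. For $g$, use the score that $\pi$ assigns to $f_h(x_h)+\sigma_hz$. For $g'$, use $b(z+w)$. Set
$$x_{h-1}=f_h(x_h)+\sigma_hZ,\qquad y_{h-1}=f_h(y_h)+\sigma_h(Z'+w).$$
The choice of $w$ gives
$$\bar x_{h-1}=f_h(\bar x_h)+\sigma_h\big((1-\lambda)Z+\lambda Z'\big). \tag{7}$$

Let $\tau$ be the index of the first step that is not good, with $\tau=0$ if every step is good. After $\tau$, continue $x$ alone under $\pi$. Then $(x_h)$ is exactly a trajectory of $\pi$.

**Step 3: one step of a potential.** Define
$$\Psi_h=U_h(\bar x_h)-(1-\lambda)V_h^\pi(x_h)-\lambda B_h(y_h).$$
At a good step, Assumption 2 gives
$$|f_h(\bar x_h)-f_h(x_h)|\le\lambda\big(|f_h(y_h)-f_h(x_h)|+\sigma_h\kappa\big)\le\lambda r_{h-1}\le\sigma_h .$$
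Write $\mathbb E_h$ for expectation given the past. By (7) and Lemmas B.1 and B.3,
$$\mathbb E_hU_{h-1}(\bar x_{h-1})\le T_hU_{h-1}(\bar x_h)\le U_h(\bar x_h)+2N\sqrt{P_he_h^2(x_h)} .$$
Next, $\mathbb E_hV_{h-1}^\pi(x_{h-1})=V_h^\pi(x_h)$. Finally, $Z'$ is greedy for $b(\cdot+w)$, so Lemma B.2 gives
$$\mathbb E_hB_{h-1}(y_{h-1})=\mathsf M(b(\cdot+w))\ge B_h(y_h)-N\zeta(D+1).$$
Since $\lambda(D+1)\le2$, these three relations yield
$$\Psi_h\ge\mathbb E_h\Psi_{h-1}-2N\sqrt{P_he_h^2(x_h)}-2N\zeta. \tag{8}$$

**Step 4: the stopped potential.** We always have $\Psi_\tau\ge-1$. In two cases $\Psi_\tau\ge0$:

- If $y_\tau\notin\mathcal Y_\tau$, then $\Psi_\tau\ge-(1-\lambda)+\lambda D\ge0$.
- If $\tau=0$, $y_0\in\mathcal Y_0$ and $x_0\in\mathcal X$, then $\Psi_0\ge0$ by concavity of $R$.

In every other case, either $x_0\notin\mathcal X$ or $|x_\tau-y_\tau|>r_\tau$. The first event has probability at most $\zeta$. By Assumption 2, the second requires $|Z-Z'|>s$ at some good step. Lemma B.1 bounds the probability of this by $HNe^{-s^2/8}=HN\zeta$. Hence $\mathbb E\Psi_\tau\ge-(NH+1)\zeta$.

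**Step 5: telescoping.** Sum (8) over the steps before stopping. Since $(x_h)$ follows $\pi$, Jensen's inequality gives
$$\mathbb E\Psi_H\ge-2N\sum_h\sqrt{\varepsilon_h}-(3NH+1)\zeta .$$
We have $\mathbb E\Psi_H=J(\pi^+)-(1-\lambda)J(\pi)-\lambda\mathbb EB_H(x_H)$. Using (6) and $3NH+3\le5NH$ proves (5).

Now take $\pi=\pi_{k-1}$ and $\pi^+=\pi_k$, and average over training. Assumption 4 gives $\mathbb E\sqrt{\varepsilon_h}\le\sqrt\varepsilon$, which proves (1). Iterating (1) from an initial gap of at most one proves (2). Taking $\pi^+=\pi$ in (5) proves Corollary 1. $\square$

### B.4 Proof of Corollary 2

**(i)** Take $\kappa=0$, and let $\pi^\circ$ be an optimal selector.

**(ii)** Take $r_{h-1}=(1+\Lambda/H)r_h+(s+1)H^{-1/2}$. Then $r_h\le e^\Lambda(s+1)\sqrt H$, which gives the stated $D$.

By Taylor's theorem, the left side in Assumption 3 is at most $\lambda\Lambda_2r_h^2/(2H)$. So that assumption holds with
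$$\kappa=\tfrac12\Lambda_2e^{2\Lambda}(s+1)^2\sqrt H,$$
with $\mathcal Y_0=\mathcal X$ and all other $\mathcal Y_h=\mathbb R^d$.

Let $\pi^\circ$ be the $\eta$-lazy version of the optimal selector. By induction, each $V_h^\star$ is $Ge^\Lambda$-Lipschitz. Gaussian concentration then gives
$$T_hV_{h-1}^\star-P_hV_{h-1}^\star\le Ge^\Lambda\sqrt{2\log N/H}.$$
Each step of $\pi^\circ$ loses at most $\eta$ times this amount in expectation. Summing over the steps gives $J_N^\star-J(\pi^\circ)\le\eta Ge^\Lambda\sqrt{2H\log N}$. The same computation with $\eta=1$ bounds $J_N^\star-J(\pi_0)$.

**(iii)** Let every $\mathcal Y_h$ be the clipping ball. For $|y|\le\varrho$ and $\bar x=(1-\lambda)x+\lambda y$,
$$|\Pi\bar x-\Pi x|\le|\Pi\bar x-\Pi((1-\lambda)x)|+|\Pi((1-\lambda)x)-\Pi x|\le2\lambda\varrho .$$
Also $|b_h(x)-b_h(y)|\le2\Lambda\varrho$ for all $x,y$. So the left side in Assumption 3 is at most $4\lambda\Lambda\varrho/H$, and we may take $\kappa=4\Lambda\varrho/\sqrt H$.

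Since $|f_h(x)-f_h(y)|\le|x-y|+\sigma_h\kappa/2$, Assumption 2 holds with $r_h=(H-h)(s+2)/\sqrt H$. $\square$

### B.5 Proof of Proposition 1

The drift has norm at most $2\Lambda\varrho$. By Gaussian concentration, the base output leaves the ball $\mathcal X$ of radius $L$ with probability at most $\zeta N^{-H}$. The reward is concave on $\mathcal X$, so Assumption 1 holds. The condition on $H$ gives $\eta\le1/2$. It remains to construct a good benchmark.

When it is not forced to skip, let the benchmark compare the first two candidates. It keeps the one whose noise has the larger component $\xi$ in the direction of $x^\star-f_h(x_h)$, using any fixed direction if this vector is zero. Then $\mathbb E\xi\ge1/(2\sqrt\pi)>0.28$ and $\mathbb E\xi^2=1$. The other noise components remain standard Gaussian.

Put $t_h=\sqrt H|x_h-x^\star|$ and $m=\sqrt H|f_h(x_h)-x^\star|$. Then $m\le t_h+1/24$, and $t_{h-1}^2=(m-\xi)^2+\chi_{d-1}^2$.

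If $m\ge20d$, the inequality $t\le m+(t^2-m^2)/(2m)$ gives
$$t_{h-1}-t_h\le\frac1{24}-\xi+\frac{\xi^2+\chi_{d-1}^2}{40d}.$$
The right side has mean below $-0.2$, and its sub-exponential norm is bounded by an absolute constant. If $m<20d$, then $t_{h-1}$ is at most $20d$ plus the norm of the selected noise.

So there are absolute constants $a,a',C'>0$ with $\mathbb E_he^{at_{h-1}}\le e^{-a'}e^{at_h}+e^{C'd}$. After enlarging $C'$, iteration gives
$$\mathbb Ee^{at_h}\le e^{at_H-a'(H-h)}+e^{C'd}.$$

For large $C$, we have $t_H\le\varrho\sqrt H/4\le a'H/a$. Hence $\mathbb Ee^{at_0}\le1+e^{C'd}$, and $\mathbb E|x_0-x^\star|^2=O(d^2/H)$.

Leaving the clipping ball requires $t_h>3\varrho\sqrt H/4$. Our assumptions give $\varrho\sqrt H\ge\sqrt C\,d\log(H/\zeta)$. For large $C$, Markov's inequality bounds the probability of leaving at any one step by $2e^{-a\varrho\sqrt H/2}\le\zeta/H$. The selector is therefore a benchmark, and Corollary 2(iii) applies. $\square$

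### B.6 Proof of Proposition 2

Put $w_k=\sqrt{2NH}+k\sqrt{2N}$. By the exponential maximal inequality, the base sampler ever exceeds $w_0$ with probability at most $e^{-N}$. From any state at or below a level $w$, all $N$ candidates exceed $w$ with probability at most $2^{-N}$.

**(a)** IQ-Diff selects by a softmax of $\rho$ times the sum of its past estimates. In each round, report the exact current value for candidates at or below $w_0$, and report $-N/\rho$ above $w_0$.

After the first round, candidates at or below $w_0$ have nonnegative logits, and the others have logits at most $-N$. Each step therefore crosses $w_0$ from below with probability at most $2^{-N}+Ne^{-N}\le3\cdot2^{-N}$.

In every round, a rollout thus exceeds $w_0$ with probability at most $3H2^{-N}$. On the other rollouts the estimates are exact, and the error is never larger than $1+N/\rho$.

**(b)** In round $k$, report the exact value at or below $w_k$, and report zero above it. Exact values are at least $1/4$. So $\pi_k$ crosses $w_k$ only when all candidates do, which has total probability at most $H2^{-N}$.

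A training candidate exceeds $w_k$ only if the roll-in exceeded $w_{k-1}$ or the unguided increment exceeded $\sqrt{2N}$. This has probability at most $H2^{-N}+e^{-N}\le2H2^{-N}$, and the error is at most one. $\square$

### B.7 Proof of Proposition 3

Put $n=r+1$, $L=3\sqrt d$ and $\theta=\sqrt d\,n^{-3/2}/40$. Let $\Pi_L$ project onto the ball of radius $L$. For $v_1,\dots,v_n\in\{\pm d^{-1/2}\}^d$, define
$$F(x)=\min_{i\le n}\big(\langle v_i,x\rangle+3i\theta\big),\qquad R(x)=\frac12+\frac{F(\Pi_Lx)}{4L}.$$
This reward takes values in $[0,1]$ and is concave on the ball. Every selector leaves the ball at the final step with probability at most $2^de^{-2d}\le e^{-d}$. Choose the $v_i$ independently and uniformly.

**Step 1: the algorithm's reward.** Project all queries onto the ball, and treat one output of the returned sampler as a query in batch $n$. Consider a modified run in which batch $k$ is answered using only the terms $i\le k$ of the minimum.

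In this run, the queries of batch $k$ are independent of $v_k,\dots,v_n$. Let $M'$ be the total number of queries. By Hoeffding's inequality, with probability at least $1-2nM'e^{-\theta^2/18}$, every query $x$ in every batch $k$ satisfies
$$|\langle v_j,x\rangle|\le\theta\qquad\text{for all }j\ge k .$$
On this event, term $k$ is smaller than every later term, so the modified and true runs coincide. The output then satisfies
$$F(\Pi_Lx_0)\le(3n+1)\theta\le0.1\sqrt{d/n}.$$
For small $c_0$, the failure probability is $e^{-\Omega(d/n^3)}$.

**Step 2: the optimal reward.** With probability $1-e^{-\Omega(d/n^2)}$, all distinct pairs satisfy $|\langle v_i,v_j\rangle|\le1/(16n)$. The unit vector $u$ along $\sum_iv_i$ then has $\langle v_i,u\rangle\ge0.9/\sqrt n$ for every $i$.

Always keep the candidate with the larger component along $u$. The output has mean $\sqrt{d/\pi}\,u$, and each centered projection onto a unit vector is $1$-sub-Gaussian. Hence
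$$\mathbb EF(x_0)\ge0.5\sqrt{d/n}-\sqrt{2\log n}.$$
Projecting the output onto the ball changes this expectation by an exponentially small amount.

Averaged over the $v_i$, the gap in $R$ is therefore $\Omega(\sqrt{d/n}/L)=\Omega(1/\sqrt r)$ for large $d$. Some member of the family has at least this gap. $\square$

### B.8 Scope and Implementation

**Structural assumptions.** Corollary 1 fails for general rewards. On the one-dimensional walk of Section 5.2, take $R=\mathbf 1\{x>H/4\}$. The base sampler with zero scores has regression error $e^{-\Omega(H)}$ and value near zero, while $J_N^\star$ is near one. Parts (ii) and (iii) of Corollary 2 apply only when their stated conditions on $\eta$ hold.

**Learning.** The positive results concern Algorithm 1, not the accumulated softmax rule of IQ-Diff. Assumption 4 asks that regression succeed on its training distribution. We do not prove that a particular network or optimizer achieves this. The bound (3) counts simulator calls rather than computation, and we have not optimized its polynomial. We report no experiments.

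**Objective.** All guarantees concern the simulator's reward. They do not bound the error against a separate high-fidelity reference.
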